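# A short proof of the limit theorems for empirical supremum rejection sampling

Claude

*Autonomous unpublished manuscript*

## Summary

Empirical supremum rejection sampling uses a running maximum in place of the supremum $C$ of the ratio of the target and candidate densities. Caffo, Booth & Davison (2002) gave a strong law and a central limit theorem for its output. We derive both from one observation: the probability with which an output must be replaced to make it exact is at most the expected increase in the running maximum. These increases telescope, so if $C$ is finite then finitely many replacements turn the output into a random sample from the target. The supremum need not be attained, a finite first moment suffices for the strong law, and a finite second moment suffices for the central limit theorem.

*Some key words*: Accept-reject; Central limit theorem; Coupling; Monte Carlo; Sample maximum; Telescoping sum.

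## 1. Introduction

Suppose that a sample is wanted from a density $f$, that we can simulate from a density $g$, and that the ratio $w=f/g$ has a finite supremum $C$. Write $F$ and $G$ for the two distributions. Standard rejection sampling keeps a candidate $X\sim G$ with probability $w(X)/C$. For problems in which $C$ is unknown, Caffo et al. (2002) proposed learning it from the candidates, as in Algorithm 1.

**Algorithm 1** (*Empirical supremum rejection sampling*)

*Step* 1. Choose a positive starting value for $\hat C$.

*Step* 2. Draw independent variates $X\sim G$ and $U\sim\mathrm{Un}(0,1)$.

*Step* 3. If $U\le w(X)/\hat C$, append $X$ to the output.

*Step* 4. Replace $\hat C$ by $\max\{\hat C,w(X)\}$ and repeat from Step 2.

Their main result, their Theorem 2, says that averages of the output obey the same strong law and central limit theorem as averages of a random sample from $F$. It assumes that the supremum is attained and that the function averaged has a finite moment of order greater than two. Their argument runs the standard and empirical samplers on the same variates. Three lemmas are used to bound the probability that the $i$th outputs differ by $O(i^{-1})$. Since this is not summable, a uniform moment bound, Hölder's inequality and Kronecker's lemma are then required. We know of no other proof; the batched sampler of Raff et al. (2023), for example, is justified by appeal to this one.

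We compare the output with a different random sample, for which the probabilities of disagreement are bounded by the terms of a telescoping series. No rate of convergence or moment estimate is needed, and the only limit theorems used are the classical ones for independent, identically distributed variables.

The ingredients have precedents. The output density of a rejection sampler whose bound is too small appears in Tierney (1994), and Caffo et al. (2002) use it for their moment bound. The error due to a fixed bound is studied by Block & Polyanskiy (2023) and Flamich & Wells (2024), and the decomposition (2) below is used to control it by Shin et al. (2026, Lemma 1). Coupling two distributions through their common part is classical (Thorisson, 2000). A deterministic counterpart of our telescoping sum occurs in the calculation by Flamich & Theis (2023, Theorem III.3) of the running time of greedy rejection sampling, a different and exact algorithm. What we add is the link between the error of Algorithm 1 and the increments of its own running maximum.

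Notation is fixed in §2, and §3 contains the whole proof. The remaining material is supplementary: §4 treats other estimates of $C$, §5 compares the two couplings in an example where the $O(i^{-1})$ bound fails, and §6 makes some closing remarks.

## 2. Empirical supremum rejection sampling

Let $f$ and $g$ be probability densities with respect to a $\sigma$-finite measure, written $dx$, on any measurable space. Set $w=f/g$ where $g>0$ and $w=0$ elsewhere. We use only the first two of the three assumptions of Caffo et al. (2002), omitting the third, that $w$ attains its supremum.

*Assumption* 1. The density $g$ is positive wherever $f$ is positive.

*Assumption* 2. The supremum $C=\sup_x w(x)$ is finite.

Let $X_{ij}\sim G$ and $U_{ij}\sim\mathrm{Un}(0,1)$, for $i,j\ge1$, be mutually independent. Round $i$ of the sampler uses a bound $\hat C_i$, and its output $\tilde Y_i$ is the first of $X_{i1},X_{i2},\ldots$ for which $U_{ij}\le w(X_{ij})/\hat C_i$. We suppose that $\hat C_1$ is a constant in $(0,C]$, and that $\hat C_{i+1}$ is a function of the variates of the first $i$ rounds satisfying

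$$
\max\{\hat C_i,w(X_{i1})\}\le \hat C_{i+1}\le C. \tag{1}
$$

The theorem of Caffo et al. (2002) concerns the case in which $\hat C_1=1$ and the first inequality in (1) is an equality. Algorithm 1 itself, started in $(0,C]$, is also included. Indeed, a rejected candidate has $w(X)<\hat C$, so the bound can change only at the end of a round, and (1) then holds.

## 3. Convergence

Write $t_+=\max(t,0)$. For $c>0$ the target splits into its parts below and above $cg$,

$$
f=\min(f,cg)+(f-cg)_+. \tag{2}
$$

By Assumption 1, the second part has mass

$$
r(c)=\int\{f(x)-cg(x)\}_+\,dx=E[\{w(X)-c\}_+]\qquad (X\sim G), \tag{3}
$$

and the first has mass $1-r(c)>0$. A sampler with bound $c$ draws from the first part, and we shall supply the second.

**Theorem 1.** *Under Assumptions 1 and 2, the sampler of §2 can be defined jointly with independent variables $Z_1,Z_2,\ldots$, each with distribution $F$, so that*

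$$
\sum_{i=1}^\infty \mathrm{pr}(Z_i\ne\tilde Y_i)\le C-\hat C_1 .
$$

*Proof.* After round $i$, use fresh randomness to toss a coin with probability $r(\hat C_i)$ of heads. On heads, draw $Z_i$ from the density $(f-\hat C_ig)_+/r(\hat C_i)$; on tails, put $Z_i=\tilde Y_i$. This has no effect on the sampler. Let $\mathcal F_i$ be generated by the variates of the first $i$ rounds, including these tosses and draws.

Condition on $\mathcal F_{i-1}$, which fixes $\hat C_i=c$. A candidate falls in $dx$ and is accepted with probability $c^{-1}\min\{f(x),cg(x)\}\,dx$. The round therefore ends almost surely, and $\tilde Y_i$ has density $\min(f,cg)/\{1-r(c)\}$. The coin is conditionally independent of $\tilde Y_i$, so by (2) the conditional density of $Z_i$ is $f$. Since $Z_1,\ldots,Z_{i-1}$ are $\mathcal F_{i-1}$-measurable, the $Z_i$ are independent with distribution $F$.

By (1), $\hat C_{i+1}-\hat C_i\ge\{w(X_{i1})-\hat C_i\}_+$. As $X_{i1}$ is independent of $\hat C_i$, equation (3) gives

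$$
\mathrm{pr}(Z_i\ne\tilde Y_i)\le E\{r(\hat C_i)\}\le E(\hat C_{i+1})-E(\hat C_i). \tag{4}
$$

Sum over $i$ and use $\hat C_i\le C$. □

The limit theorems follow at once. For a measurable real function $h$, let $\tilde h_n=n^{-1}\sum_{i=1}^n h(\tilde Y_i)$, and let $\mu_h$ and $\sigma_h^2$ be the mean and variance of $h$ under $F$.

**Theorem 2.** *Let Assumptions 1 and 2 hold for the sampler of §2. If $\int|h|f\,dx<\infty$, then $\tilde h_n\to\mu_h$ almost surely. If $\int h^2f\,dx<\infty$, then also $n^{1/2}(\tilde h_n-\mu_h)\to N(0,\sigma_h^2)$ in distribution.*

*Proof.* By Theorem 1 and the Borel–Cantelli lemma, almost surely $\tilde Y_i=Z_i$ for all large $i$. Hence $\sum_{i=1}^n\{h(\tilde Y_i)-h(Z_i)\}$ is eventually constant, and it tends to zero almost surely on division by $n$ or by $n^{1/2}$. Apply the classical strong law and central limit theorem to the $h(Z_i)$, with Slutsky's lemma in the second case. □

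A finite moment of order greater than two implies both moment conditions, so this contains Theorem 2 of Caffo et al. (2002).

## 4. Other estimates of $C$

Caffo et al. (2002) also consider replacing the running maximum by something larger, such as an upper confidence limit. Such a bound may decrease, exceed $C$ or change within a round. The argument extends to these cases provided that each bound is chosen before the candidate that it tests.

Let $\hat C_i$ now be defined by equality on the left of (1). Let $\hat Y_i$ be the first $X_{ij}$ in round $i$ for which $U_{ij}\le w(X_{ij})/C_{ij}$, where $\hat C_i\le C_{ij}<\infty$.

**Proposition 1.** *Suppose that Assumptions 1 and 2 hold, that each $C_{ij}$ is a function of the variates generated before $(X_{ij},U_{ij})$, and that every round ends almost surely. Then Theorems 1 and 2 hold with $\hat Y_i$ in place of $\tilde Y_i$.*

The proof is in the Appendix. Rounds automatically end if $C_{ij}\le C$. The condition that bounds be chosen in advance cannot simply be dropped, as the next section shows.

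## 5. Example

Take $g(x)=1$ and $f(x)=3(1-x^{1/2})$ on $[0,1]$. Then $C=3$ is attained at zero, so all three assumptions of Caffo et al. (2002) hold. Integration gives $r(c)=(1-c/3)^3$ for $0<c\le3$. With $\hat C_1=1$ and equality on the left of (1), put

$$
a_i=1-\hat C_i/3=\min(2/3,\,m_i^{1/2}),
$$

where $m_i=\min_{k<i}X_{k1}$ and $m_1=1$. For $i\ge3$ we have $i^{-1/2}<2/3$ and $\mathrm{pr}(m_i>1/i)=(1-1/i)^{i-1}>e^{-1}$. Also $E(m_i)=1/i$. Hence

$$
E(a_i)\ge e^{-1}i^{-1/2}\quad(i\ge3),\qquad E(a_i^2)\le i^{-1}\quad(i\ge1). \tag{5}
$$

Let $Y_i$ be the output of the standard sampler run on the same variates. Apart from a null event, $Y_i=\tilde Y_i$ exactly when the first candidate accepted with bound $\hat C_i$ is also accepted with bound 3. Given $\hat C_i$, the probability of this is the ratio of the two acceptance rates, namely $(1-a_i)/(1-a_i^3)$. Thus, for $i\ge3$,

$$
\mathrm{pr}(Y_i\ne\tilde Y_i)=E\left(\frac{a_i+a_i^2}{1+a_i+a_i^2}\right)\ge\frac{E(a_i)}2\ge\frac{1}{2e\,i^{1/2}} .
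$$

For the coupling of Theorem 1, by contrast, $\mathrm{pr}(Z_i\ne\tilde Y_i)\le E(m_i^{3/2})=O(i^{-3/2})$. The reason is that lowering the bound multiplies most acceptance probabilities by a common factor. This often changes which candidate is accepted, but has little effect on its distribution.

The example shows that the $O(i^{-1})$ rate in Lemma A3 of Caffo et al. (2002) needs a further hypothesis. The proof of that lemma takes the density of $C/w(X)$ to be positive at 1, whereas here it vanishes. Their Theorem 2 is nevertheless true as stated, by §3.

The same densities show what can happen if a bound depends on the candidate being tested. Let $A=[4/9,1]$, and take $C_{ij}=\hat C_i$ when $X_{ij}\in A$ and $C_{ij}=3$ otherwise. Although $\hat C_i\le C_{ij}\le C$, the central limit theorem then fails for the indicator function of $A$; see the Appendix.

## 6. Discussion

Caffo et al. (2002, Theorem 1) showed that for discrete targets the output eventually coincides with an exact random sample. Theorem 1 above extends this to every target satisfying Assumptions 1 and 2 by changing the sample used for comparison. The $Z_i$ are only a device for the proof. They need not be simulated, and they are not the values that the standard sampler would return from the same variates.

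The argument also quantifies the effect of discarding early output. Summing (4) over $i\ge m$ shows that, for any measurable set of sequences, its probability under the law of $(\tilde Y_m,\tilde Y_{m+1},\ldots)$ differs from its probability under independent sampling from $F$ by at most $C-E(\hat C_m)$.

## Appendix

### *Technical details for §§4 and 5*

*Proof of Proposition* 1. Condition throughout on $\mathcal F_{i-1}$, write $c=\hat C_i$, and let $T$ be the number of candidates used in round $i$. The event $\{T\ge j\}$ and the bound $C_{ij}$ are determined before $(X_{ij},U_{ij})$ is drawn, so $\hat Y_i$ has density

$$
q(x)=\sum_{j=1}^\infty E\left[I_{\{T\ge j\}}\,C_{ij}^{-1}\min\{f(x),C_{ij}g(x)\}\right].
$$

Put $s=\sum_j E(I_{\{T\ge j\}}C_{ij}^{-1})$. Since $C_{ij}\ge c$, we have $s\min(f,cg)\le q\le sf$. As $q$ integrates to one, $1\le s<\infty$, and therefore $q\ge\min(f,cg)$.

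Given $\hat Y_i=x$, set $Z_i=x$ with probability $\min\{f(x),cg(x)\}/q(x)$, and otherwise draw $Z_i$ from $(f-cg)_+/r(c)$. The retained values contribute $\min(f,cg)$ to the density of $Z_i$, so a replacement has probability $r(c)$ and, by (2), $Z_i$ has conditional density $f$. The rest of the proofs of Theorems 1 and 2 is unchanged. □

*Failure of the central limit theorem for the last scheme of* §5. Let $p=F(A)$, so that $0<p<1$. On $A$ we have $w\le1\le\hat C_i$. Given the earlier rounds, $\hat Y_i$ therefore has density proportional to $f/\hat C_i$ on $A$ and $f/3$ elsewhere, and it lies in $A$ with probability $p_i=p/\{1-(1-p)a_i\}$. It follows that $p(1-p)a_i\le p_i-p\le a_i$. Write

$$
S_n=n^{-1/2}\sum_{i=1}^n\{I_A(\hat Y_i)-p\}=n^{-1/2}\sum_{i=1}^n\{I_A(\hat Y_i)-p_i\}+n^{-1/2}\sum_{i=1}^n(p_i-p).
$$

The first term on the right is a normalised sum of martingale differences, with mean zero and variance at most $1/4$. By (5), the second has $L^2$ norm at most 2 and mean bounded away from zero for large $n$. Thus $S_n$ is uniformly integrable and $\liminf E(S_n)>0$, so $S_n$ cannot converge in distribution to a variable with mean zero. □

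## References

Block, A. & Polyanskiy, Y. (2023). The sample complexity of approximate rejection sampling with applications to smoothed online learning. arXiv:2302.04658.

Caffo, B. S., Booth, J. G. & Davison, A. C. (2002). Empirical supremum rejection sampling. *Biometrika* **89**, 745–54.

Flamich, G. & Theis, L. (2023). Adaptive greedy rejection sampling. arXiv:2304.10407.

Flamich, G. & Wells, L. (2024). Some notes on the sample complexity of approximate channel simulation. arXiv:2405.04363.

Raff, E., McLean, M. & Holt, J. (2023). An easy rejection sampling baseline via gradient refined proposals. arXiv:2310.00300.

Shin, S., Pang, J. & Jun, K.-S. (2026). Uniform race: Parameter-free approximate rejection sampling. arXiv:2609.34639.

Thorisson, H. (2000). *Coupling, Stationarity, and Regeneration*. New York: Springer.

Tierney, L. (1994). Markov chains for exploring posterior distributions (with Discussion). *Ann. Statist.* **22**, 1701–28.
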